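# DAMPED AFFINE SCALING FINDS THE OPTIMAL BASIS OF A PLANTED SUB-GAUSSIAN LINEAR PROGRAM IN POLYLOGARITHMICALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

Barnes proposed stopping the affine scaling algorithm early by reading a basis from its dual estimates, and he expected few iterations to be needed. We prove this for a damped form of the algorithm on Todd's random problems with a planted nondegenerate optimum. The matrix entries are independent copies of any standardized sub-Gaussian variable, and the numbers of basic and nonbasic variables are both proportional to $n$. The planted values are independent and sub-Gaussian, with distribution functions that grow linearly near zero. The algorithm starts at Barnes's artificial point, never centers, and moves a fraction $\gamma$ of the way to the boundary, where $\gamma$ is a suitable inverse power of $\log n$. With probability $1-O(1/\log n)$ it stops with the exact optimal basis after a number of iterations polynomial in $\log n$.

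*Key words:* Linear programming, affine scaling, basis identification, probabilistic analysis.

## 1. The algorithm

We wish to solve

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

where $A$ is $m\times n$ with columns $a_j$. We write $e$ for a vector of ones and $X$ for $\operatorname{diag}(x)$. Products and quotients of vectors are taken coordinatewise.

Following Barnes [3], add a variable $\theta$ with column $b-Ae$ and large cost $M$. Put $\hat A=(A,\,b-Ae)$, $\hat c=(c,M)$ and $\hat x=(x,\theta)$. Then $\hat x=e$ is feasible for the enlarged problem.

**Algorithm.** Fix $0<\gamma<1$ and start at $\hat x^0=e$. Given $\hat x^k=(x^k,\theta_k)$, let $D_k=\operatorname{diag}(\hat x^k)$ and

$$\lambda_k=(\hat AD_k^2\hat A^T)^{-1}\hat AD_k^2\hat c,\qquad \hat s^k=\hat c-\hat A^T\lambda_k .$$

Let $B_k$ consist of the $m$ indices $j\le n$ with the smallest $|\hat s_j^k|$. Stop if $B_k$ is a primal and dual feasible basis of (1.1). Otherwise set

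$$\hat x^{k+1}=\hat x^k-h_kD_k^2\hat s^k,\qquad h_k=\gamma\big/\max_j\hat x_j^k\hat s_j^k . \tag{1.2}$$

The data follow a sub-Gaussian version [18] of Todd's model [13]. For a fixed constant $\sigma\ge2$ we assume the following.

1. $n/\sigma\le m\le n-n/\sigma$.
2. The entries of $A$ are independent copies of a variable $\xi$ with mean 0, variance 1 and $\mathbb E\exp(\xi^2/\sigma^2)\le2$.
3. The positive variables $z_1,\dots,z_n$ are independent of each other and of $A$. They satisfy $\mathbb E\exp(z_j^2/\sigma^2)\le2$, and $u/\sigma\le\Pr(z_j\le u)\le\sigma u$ for $0\le u\le1$.
4. With $B=\{1,\dots,m\}$ and $N$ its complement, $x^*=(z_B,0)$, $s^*=(0,z_N)$, $b=Ax^*$ and $c=s^*+A^T\lambda^*$. Here $\|\lambda^*\|\le n$, and $\lambda^*$ may depend on $A$ and $z$.

For example, $A$ may be Gaussian or a matrix of random signs, and $z_j$ may be half-normal or uniform on $(0,1)$. If $A_B$ is nonsingular, $B$ is the unique optimal basis.

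**Theorem 1.1.** *There is a constant $C=C(\sigma)$ with the following property. Assume 1–4, and let $n\ge C$, $1/n\le\gamma\le(\log n)^{-C}$ and $n^3\le M\le n^{\log n}$. With probability at least $1-C/\log n$, the algorithm stops with the basis $B$ within $\gamma^{-1}(\log n)^C$ iterations, and at every iteration until then*

$$|B_k\setminus B|\le(\log n)^C\,\big[n(\hat c^T\hat x^k-c^Tx^*)\big]^{1/2}. \tag{1.3}$$

The largest permitted $\gamma$ gives $(\log n)^{2C}$ iterations. The published bounds known to us for exact solution of such problems by interior methods are of order $\sqrt n\log n$ or larger, even for Gaussian data and with centering (see Section 6). Our exponent $C$ is large. We do not treat constant $\gamma$, or the nearly full steps used in Barnes's experiments.

Sections 2 and 3 show that a family of central points changes little when one column is deleted. Section 4 uses this to bound, in every coordinate, the errors that accumulate in the absence of centering. Section 5 completes the proof.

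## 2. The random matrix

Throughout, $n$ is large. The letters $C$ and $\kappa$ denote large and small positive constants depending only on $\sigma$, and $K$ denotes a quantity $(\log n)^C$. All three may change between occurrences. We write $u\asymp v$ if $v/K\le u\le Kv$ coordinatewise.

With probability $1-O(1/\log n)$,

$$\begin{gathered}\max_jz_j\le\log n,\qquad \sum_j1/z_j\le n\log^2n,\\ \text{$B$ and $N$ each contain at least $\kappa nu$ indices with $z_j\le u$, for all } u\in[n^{-1}\log^2n,\,1].\end{gathered} \tag{2.1}$$

For the sum, discard the event $\min z_j<n^{-2}$ and apply Markov's inequality, since the truncated mean of $1/z_j$ is $O(\log n)$. For the counts, use Chernoff's bound at dyadic $u$.

An assertion holds *with overwhelming probability* (w.o.p.) if the probability that it fails while (2.1) holds decays faster than every power of $n$. Polynomially many of the assertions below may therefore be imposed together.

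For $0<\mu\le1$ define

$$\nu=\sqrt\mu,\qquad r=n\nu,\qquad \omega_j=\frac{\nu}{z_j+\nu},\qquad \Omega=\operatorname{diag}(\omega).$$

Our approximation to the iterates will be

$$\bar x_j=\nu/\omega_j\ \ (j\in B),\qquad \bar x_j=\nu\omega_j\ \ (j\in N),\qquad \bar s=\mu/\bar x .$$

Roughly, $r$ counts the variables whose status is undecided. From (2.1), for all $u>0$,

$$\sum_j\omega_j\le Kr,\qquad |\{j:z_j\le u\}|\le Knu,\qquad \min_jz_j\ge1/(Kn). \tag{2.2}$$

We use five standard facts. In them $a$ is a column of $A$, and all other vectors and matrices are independent of the columns involved and have dimensions at most $n$.

**(P1)** $\Pr(|a^T\lambda|>u\|\lambda\|)\le2\exp(-\kappa u^2)$ [17]. Hence $\|Ua\|\le\|U\|_F\log n$ w.o.p. The same holds with $Af/\|f\|$ in place of $a$.

**(P2)** If $\Pi$ is an orthogonal projection of rank $l$ and $0\le u\le l$, then $\Pr(|\|\Pi a\|^2-l|>u)\le2\exp(-\kappa u^2/l)$. This is the Hanson–Wright inequality [17].

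**(P3)** A sum $Z$ of independent positive semidefinite matrices, each of norm at most $\beta$, satisfies $\|Z\|\le C\|\mathbb EZ\|+\beta\log^2n$ w.o.p. [14]. Truncating by (P1), we obtain for weights $0\le d_j\le1$, w.o.p.,

$$\Big\|\sum_jd_jUa_ja_j^TU^T\Big\|\le K\Big(\|U\|_F^2+\|U\|^2\sum_jd_j\Big). \tag{2.3}$$

**(P4)** Let $G$ be an index set and $U$ positive definite. With probability at least $1-2\exp(-u^2)$, every $\lambda$ satisfies [7]

$$\|A_G^T\lambda\|\ge|G|^{1/2}\|\lambda\|-C(\|U\|_F+u\|U\|)\|U^{-1}\lambda\|.$$

**(P5)** The least singular value of a matrix formed from $l\le m$ columns of $A$ is at most $u(\sqrt m-\sqrt{l-1})$ with probability at most $(Cu)^{m-l+1}+\exp(-\kappa m)$ [11].

We also record a consequence of (P2). Among $m-l$ given columns, each has squared distance at least $l/2$ from the span of the others, except with probability $2n\exp(-\kappa l)$. The diagonal entries of their inverse Gram matrix are the reciprocals of these squared distances, and so are at most $2/l$. Taking traces shows, for positive weights $d_j$ and $l\le m/2$, that

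$$\text{the $2l$-th smallest eigenvalue of }\sum d_ja_ja_j^T\text{ is at least }\frac{l^2}{2\sum1/d_j}. \tag{2.4}$$

**Lemma 2.1.** *Let $G\subset N$ depend only on $z$, with $k=|G|\ge\log^4n$, and put*

$$H(G,S)=\frac nk\sum_{j\in B\setminus S}z_ja_ja_j^T+\sum_{j\in G\setminus S}a_ja_j^T .$$

*W.o.p., $\|H(G,S)^{-1}\|\le K/k$ and $\operatorname{tr}H(G,S)^{-1}\le K$ simultaneously for all $S$ with $|S|\le k/\log^2n$.*

**Proof.** Fix $S$. Let $\Phi$ be the first term, with eigenvalues $\phi_1\le\dots\le\phi_m$. Let $l_0=\lceil\kappa_0k\rceil$ for a small constant $\kappa_0$. By (2.4) and (2.1), $\phi_l\ge l^2/(Kk)$ for $l\ge2l_0$. Hence $\sum_{l>2l_0}1/\phi_l\le K$.

Take $U=(I+\Lambda\Phi/k)^{-1/2}$, where $\Lambda$ is a power of $\log n$ large enough that $\|U\|_F^2\le3l_0$. Then (P4) with $u=\sqrt{l_0}$ gives

$$\|A_{G\setminus S}^T\lambda\|\ge\sqrt{k/2}\,\|\lambda\|-C\sqrt{l_0}\,\big(\|\lambda\|+(\Lambda\lambda^T\Phi\lambda/k)^{1/2}\big).$$

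For small $\kappa_0$ this implies $k\|\lambda\|^2\le K\lambda^TH(G,S)\lambda$, which is the first bound. The trace is at most $2l_0K/k+\sum_{l>2l_0}1/\phi_l\le K$. The failure probability is at most $\exp(-\kappa k)$, and there are only $\exp(O(k/\log n))$ sets $S$. ∎

Define

$$H_S=\sum_{j\in B\setminus S}\omega_j^{-1}a_ja_j^T+\sum_{j\in N\setminus S}\omega_j^2a_ja_j^T .$$

For $r\ge\log^5n$ and $G=\{j\in N:z_j\le\nu\}$ we have $H(G,S)\preceq CH_S$. Thus, w.o.p.,

$$\|H_S^{-1}\|\le K/r,\qquad\operatorname{tr}H_S^{-1}\le K\qquad\text{whenever }|S|\le r/\log^3n. \tag{2.5}$$

**Lemma 2.2.** *Let $k\ge\log^7n$. Let the set $T$, with $|T|\le m-k$, and the vector $f\in\mathbb R^T$ depend only on $z$. W.o.p., $A_T^T\lambda=f$ is solvable and its shortest solution satisfies $\|\lambda\|^2\le2\|f\|^2/k$.*

**Proof.** Assume $\|f\|=1$ and number the indices in $T$ as $1,2,\dots$. Let $\lambda^j$ be the shortest solution of the first $j$ equations, and let $\Pi_j$ project orthogonally to $a_1,\dots,a_{j-1}$. Put $m_j=m-j+1$ and $\zeta_j=(f_j-a_j^T\lambda^{j-1})^2$. Then

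$$\|\lambda^j\|^2=\|\lambda^{j-1}\|^2+\zeta_j/\|\Pi_ja_j\|^2 .$$

Let $V_j=(m-j)\|\lambda^j\|^2+\sum_{l>j}f_l^2$, so that $V_0=1$. By (P2), w.o.p.,

$$V_j-V_{j-1}\le\big(\zeta_j-f_j^2-\|\lambda^{j-1}\|^2\big)+2\zeta_jm_j^{-1/2}\log n .$$

Stop when $V_j$ first exceeds 2. Up to that step, $\|\lambda^{j-1}\|^2\le2/m_j$. The terms in parentheses are then martingale differences with conditional subexponential norms at most $C(m_j^{-1}+|f_j|m_j^{-1/2})$. The squares of these bounds sum to at most $C/k$. By Bernstein's inequality the partial sums are at most $k^{-1/2}\log^2n$ w.o.p.

By (P1), the remaining terms sum to at most $Ck^{-1/2}\log^3n$. Both totals tend to zero, so $V_j$ never exceeds 2. ∎

From now on $J$ is either the full index set or that set with one index $i$ removed. Vectors and index sets are restricted to $J$ where appropriate. Let $I_B,I_N$ be the coordinate projections.

**Lemma 2.3.** *For $x\asymp\bar x$ on $J$, let $P$ be the orthogonal projection onto the null space of $A_JX$. The following bounds hold simultaneously for all such $x$ and all $v$.*

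*(a) For given $\mu$ with $r\ge\log^5n$, w.o.p., $\|(P-I_N)v\|\le K\|\Omega^{1/2}v\|$.*

*(b) With probability $1-O(1/\log n)$, $A_B$ is nonsingular and, for the full index set and all $\mu$, $\|(P-I_N)v\|\le Kr^2\|v\|_\infty$.*

**Proof.** Write $Q=I-P$, so that $P-I_N=PI_B-QI_N$.

(a) Split $N$ into $N_1,N_2$, each containing at least a third of $G=\{j\in N:z_j\le\nu\}$. The matrix $H=H(G\cap N_2,J^c)$ is independent of $A_{N_1}$ given $z$, and $A_JX^2A_J^T/\mu\succeq H/K$. Lemma 2.1 and (2.3) give $\|H^{-1/2}A_{N_1}\Omega^{1/2}\|\le K$. For $v$ supported on $N_1$, therefore,

$$\|Qv\|\le K\|H^{-1/2}A_JXv/\nu\|\le K\|\Omega^{1/2}v\|.$$

The same argument applies to $N_2$.

Next let $F=\{j\in B\cap J:z_j>\nu\}$ and $\Sigma=(A_F^TA_F)^{-1}$. Since $|F|\le m-\kappa r$, (P5) and (P2) give $\|\Sigma\|\le Cn/r^2$ and $\Sigma_{jj}\le C/r$. Given $A$ and $F$, the numbers $\omega_j$, $j\in F$, are independent with means at most $K\nu$. Apply (P3) to $\Sigma^{1/2}\Omega\Sigma^{1/2}$, which is a sum of independent rank-one terms. Its norm is at most $K(\nu n/r^2+1/r)\le K/r$.

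Hence $U=\Omega^{1/2}\Sigma A_F^T$ satisfies $\|U\|^2\le K/r$ and $\|U\|_F^2\le K$. By (2.3), $\|UA_{J\setminus F}\Omega\|\le K$. If $A_JXu=0$ and $w=xu/\nu$, then

$$\Omega^{1/2}w_F=-UA_{J\setminus F}w_{J\setminus F}.$$

We have $|w_j|\le K\omega_j|u_j|$ off $F$, and $|u_j|\le K\omega_j|w_j|$ on $F$. Thus $\|\Omega^{-1/2}u_F\|\le K\|u\|$. Since $\omega_j\ge1/2$ on the rest of $B\cap J$, we get $\|\Omega^{-1/2}I_BP\|\le K$. Transposition proves (a).

(b) By (P5), $\|A_B^{-1}\|\le2\sqrt n\log n$ with the stated probability. Together with (2.4) for unit weights and $l\ge\log^2n$, this gives $\|A_B^{-1}\|_F^2\le Kn$. The row norms $\beta_j$ of $A_B^{-1}$ therefore sum to at most $Kn$.

These norms are independent of $z$, so the argument for (2.1) gives $\sum\beta_j/z_j\le Kn$ with probability $1-O(1/\log n)$. By (P1), the entries of $Z=X_B^{-1}A_B^{-1}A_NX_N$ satisfy $|Z_{jl}|\le K\mu\beta_j/(z_jz_l)$. Hence $\sum|Z_{jl}|\le Kr^2$.

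Finally, $(-Zv_N,v_N)$ lies in the range of $P$, and $(v_B,Z^Tv_B)$ lies in the range of $Q$. So $\|QI_Nv\|\le\|Zv_N\|$ and $\|PI_Bv\|\le\|Z^Tv_B\|$. ∎

## 3. The central points

For $0\le\theta\le\mu\le1$ put

$$p=x^*+\theta(e-x^*),\qquad q=s^*+\mu(e-s^*).$$

Call a pair of positive vectors $(x,s)$ on $J$ *feasible* if $A_J(x-p)=0$ and $s-q\in\operatorname{range}A_J^T$. If a feasible pair exists, there is a unique one with $xs=\mu e$, obtained by minimizing $q^Tx-\mu\sum\log x_j$. We call it *central*.

**Lemma 3.1.** *For given $\theta,\mu,J$, w.o.p. there is a feasible pair with $\tilde x\asymp\bar x$, $\tilde s\asymp\bar s$ and*

$$\|\tilde x/\bar x-e\|^2+\|\tilde s/\bar s-e\|^2\le K\max(r,1).$$

**Proof.** We construct $\tilde s$ more generally for $q=s^*+\theta(e-s^*)$, with any $\theta\in[0,\mu]$. Let $1/\varepsilon=\lceil(\log n)^{C_0}\rceil$. Until $C_0$ is chosen, $K$ does not depend on it. Suppose first that $\varepsilon^{-3}/n\le\nu\le\varepsilon^6$.

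*The primal vector.* Put

$$G=\{j\in N:z_j\le\nu\},\qquad S=\{j\in B:z_j\le\varepsilon^2\nu\},\qquad F=B\setminus S.$$

Let $w_j$ be $\varepsilon^3\nu$ on $G$, zero on $F$, and $\min(\bar x_j,\varepsilon^6\nu)$ elsewhere. Put $f=w-\theta(e-x^*)$. On $N\setminus G$ we have $w_j^2\le\varepsilon^6\mu\omega_j$. Thus (2.2) gives $\|f\|^2\le K\varepsilon^6r\mu$.

Divide $G$ into $1/\varepsilon$ nearly equal blocks. A block $G'$ has size $k$ between $\kappa\varepsilon r$ and $K\varepsilon r$, whereas $|S|\le K\varepsilon^2r$. For large $C_0$, Lemma 2.1 applies to $H=H(G',S\cup J^c)=\sum d_ja_ja_j^T$. Define $\xi_j=d_ja_j^TH^{-1}A_Jf$. Then $A_J\xi=A_Jf$, and

$$\sum_{F\cup G'}\xi_j^2/d_j=\|H^{-1/2}A_Jf\|^2\le2\sum_{F\cup G'}f_j^2/d_j+K\|f\|^2\le K\varepsilon^6r\mu. \tag{3.1}$$

Here we used (P1) for the columns absent from $H$, and $|f_j|\le K\mu$ on $F$.

The same bounds hold if we delete one more column $j\in F\cup G'$. So the vector

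$$\lambda^{(j)}=(H-d_ja_ja_j^T)^{-1}(A_Jf-f_ja_j),$$

which does not involve $a_j$, has norm at most $K\varepsilon^{5/2}\nu$. The Sherman–Morrison formula and (P1) give

$$|\xi_j|\le|f_j|+d_j|a_j^T\lambda^{(j)}|\le\begin{cases}K\varepsilon^{5/2}\nu,&j\in G',\\ K\varepsilon^{3/2}z_j,&j\in F.\end{cases}$$

Let $\bar\xi$ be the average of $\xi$ over the blocks. Each index of $G$ lies in just one block, so $|\bar\xi_j|\le K\varepsilon^{7/2}\nu$ on $G$. Set $\tilde x=x^*+w-\bar\xi$. Then $A_J(\tilde x-p)=0$.

*The dual vector.* Define $G,S,F,w,f$ and the blocks with $B,x^*,\bar x$ exchanged for $N,s^*,\bar s$. For a block $G'$, apply Lemma 2.2 to $T=(B\cup S)\setminus G'$, which has at most $m-k/2$ elements. We obtain $\|\lambda\|\le K\varepsilon^{5/2}\nu$.

The vector $\xi=f-A_J^T\lambda$ vanishes on $T$. By (P1), its other entries are at most $K\varepsilon^{5/2}\nu$ in absolute value. Average over the blocks and set $\tilde s=s^*+w-\bar\xi$. Then $\tilde s-q\in\operatorname{range}A_J^T$.

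*The estimates.* Choose $C_0$ so that, in both constructions, $|\bar\xi_j|\le w_j/2$ on $G$ and $|\bar\xi_j|\le z_j/2$ on $F$. Then $\tilde x\asymp\bar x$ and $\tilde s\asymp\bar s$. Off $F$, the ratios $\tilde x_j/\bar x_j$ and $\tilde s_j/\bar s_j$ equal 1 unless $z_j\le\nu/\varepsilon^6$, which occurs at most $Kr$ times. On $F$ they differ from 1 by $(\nu+\bar\xi_j)/(z_j+\nu)$. The squares sum to at most $Kr$, by (2.2) and, in the primal case, (3.1).

If $\nu>\varepsilon^6$, take the vector $\tilde x_1$ constructed for $\nu=\varepsilon^6$ and $\theta=0$, and use $\theta e+(1-\theta)\tilde x_1$. This suffices because $\bar x\asymp e$ and $n\le Kr$.

If $\nu<\nu_1=\varepsilon^{-3}/n$, put $\alpha=\mu/\nu_1^2$. Take $\tilde x_1$ for the parameters $(\theta/\alpha,\nu_1^2)$ and use $(1-\alpha)x^*+\alpha\tilde x_1$. This suffices because the ratios among $z_j$, $z_j+\nu$ and $z_j+\nu_1$ lie in $[1/K,K]$ and differ from 1 by at most $\nu_1/z_j$, while $\sum\nu_1/z_j\le K$. The dual vector is treated identically in both ranges. ∎

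Let $(x,s)$ be central and $(\tilde x,\tilde s)$ feasible. Put $\rho=\tilde s/s$ and $\tau=(\tilde x\tilde s/\mu)^{1/2}$. Expanding $(x-\tilde x)^T(s-\tilde s)=0$ gives

$$\sum_j\frac{(\rho_j-\tau_j)^2}{\rho_j}=\|\tau-e\|^2,\qquad x/\tilde x=\rho/\tau^2. \tag{3.2}$$

Now let $x$ be central for all $n$ columns. Let $x'$ and $s'=q-A_J^T\lambda'$ be central when $J$ omits $i$. Define

$$Y=A_JX'/\nu,\qquad W=YY^T,\qquad g=Y^TW^{-1}a_i,\qquad \chi=a_i^TW^{-1}a_i=\|g\|^2.$$

**Lemma 3.2.** *For given $\theta,\mu$, w.o.p. $x\asymp\bar x$. There is also a power $r_*$ of $\log n$ such that, if $r\ge r_*$, then w.o.p., for every $i$,*

$$\chi\asymp1,\qquad\|x_J/x'-e\|\le K,\qquad\|x_J/x'-e\|_\infty\le K/\sqrt r\le1/2 .$$

**Proof.** Suppose $r\ge\log^5n$, and apply (3.2) on $J$ to the pair of Lemma 3.1. The right side is at most $Kr$. For a sufficiently large power $\Lambda$ of $\log n$, the set

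$$S=\{i\}\cup\{j\in J:x'_j/\bar x_j\notin[1/\Lambda,\Lambda]\}$$

therefore has at most $r/\log^3n$ elements, and $\sum_{j\notin S}(s_j'/\bar s_j-1)^2\le Kr$. Since $W\succeq H_S/K$, (2.5) gives $\|W^{-1}\|\le K/r$ and $\operatorname{tr}W^{-1}\le K$.

On $B\setminus S$ we have $|q_j-s_j'|\le K\nu\omega_j$. On $N$ we have $|q_j-\bar s_j|\le K\nu$ and $\omega_j\bar s_j=\nu$. It follows that $\lambda'^TH_S\lambda'\le Kr\mu$, so $\|\lambda'\|\le K\nu$. None of $\lambda',Y,S$ involves $a_i$, and each column of $W^{-1}Y$ has squared norm at most $\|W^{-1}\|$. Hence (P1) yields

$$|a_i^T\lambda'|\le K\nu,\qquad\chi\le K,\qquad\|g\|_\infty\le K/\sqrt r. \tag{3.3}$$

To bound $\chi$ below, let $F=\{j\in B\cap J:z_j>\nu\}$. The subspace $V_0$ orthogonal to the columns in $F$ has dimension between $\kappa r$ and $Kr$. By (2.3),

$$\sum_{j\in J\setminus F}\omega_j^2(a_j^T\lambda)^2\le Kr\|\lambda\|^2\qquad(\lambda\in V_0).$$

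Let $V$ be the subspace of $V_0$ orthogonal also to the columns in $S\setminus\{i\}$. Then $\dim V\ge\kappa r$, and $\lambda^TW\lambda\le Kr\|\lambda\|^2$ on $V$. Take $\lambda$ to be the projection of $a_i$ onto $V$. By (P2),

$$\chi\ge(a_i^T\lambda)^2/\lambda^TW\lambda\ge1/K.$$

We now restore column $i$. For any $\alpha$, the vectors

$$\tilde x_J=x'(e-\alpha g),\quad\tilde x_i=p_i+\alpha\nu,\qquad\tilde s_J=s'(e+\alpha g),\quad\tilde s_i=q_i-a_i^T\lambda'+\alpha\nu\chi$$

satisfy the linear equations of the full system, with multiplier $\lambda'-\alpha\nu W^{-1}a_i$. Choose $\alpha$ so that $\tilde x_i,\tilde s_i$ are positive with product $\mu$. Then

$$\chi\tilde x_i-\tilde s_i=\chi x_i^*-s_i^*+O(K\nu),\qquad\min(\chi\tilde x_i,\tilde s_i)\le\nu\sqrt\chi .$$

Since $x_i^*s_i^*=0$, both $|\tilde x_i-x_i^*|$ and $|\tilde s_i-s_i^*|$ are at most $K\nu$. Thus $|\alpha|\le K$. Using $\tilde x_i\tilde s_i=\mu$ again, we also get $\tilde x_i\asymp\bar x_i$.

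The other products are $\mu(1-\alpha^2g_j^2)$. If $r$ exceeds a large enough power $r_*$ of $\log n$, (3.3) shows that the pair is positive and that $\|\tau-e\|\le K/\sqrt r$ is small. Then (3.2) gives $\|x/\tilde x-e\|\le K/\sqrt r$. All assertions for $r\ge r_*$ follow.

For $r<r_*$, apply (3.2) and Lemma 3.1 to the full system. The right side is at most $K$, so $x\asymp\bar x$. ∎

Let $P,P'$ project onto the null spaces of $AX$ and $A_JX'$, and let $Q,Q'$ be their complements. Write

$$\|v\|_\mu=r^{-1/2}\|\Omega^{1/2}v\|\le K\|v\|_\infty .$$

**Lemma 3.3.** *Let $r\ge r_*$. W.o.p. the following holds for all $i$, $L\ge1$, $v\in\mathbb R^n$ and $v'\in\mathbb R^J$. If $\lambda=W^{-1}Yv'$ satisfies*

$$|a_i^T\lambda|\le L\|\lambda\|, \tag{3.4}$$

*then*

$$|(Pv)_i|+\|(Pv)_J-P'v'\|\le K\big(\|v\|_\infty+\|v_J-v'\|+L\|v\|_\mu\big).$$

**Proof.** By Lemma 2.3(a), $P'v'=I_Nv'+u$ and $Y^T\lambda=Q'v'=I_Bv'-u$, where $\|u\|\le K\sqrt r\|v'\|_\mu$. With $H=H_{\{i\}}$,

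$$\lambda^TH\lambda\le K\Big(\sum_B\omega_j(Q'v')_j^2+\sum_N(Q'v')_j^2\Big)\le Kr\|v'\|_\mu^2 .$$

By (2.5) and (P1), $\|\lambda\|\le K\|v'\|_\mu$ and $\|H^{-1/2}a_i\|\le K$. Hence $\zeta=a_i^T\lambda$ satisfies

$$|\zeta|\le K\min(L,\sqrt r)\|v'\|_\mu\le K(L\|v\|_\mu+\|v_J-v'\|).$$

Put $\rho=x_J/x'$. Define two vectors with $i$-th coordinate zero by

$$v^1_J=(P'v')/\rho,\qquad v^2_J=\rho\,(Q'v'-\zeta g/\chi).$$

Then $AXv^1=0$ and $v^2=XA^T(\lambda-\zeta W^{-1}a_i/\chi)/\nu$. Consequently $Pv=v^1+P(v-v^1-v^2)$.

By Lemma 3.2, both $\|(e-1/\rho)P'v'\|$ and $\|(\rho-e)Q'v'\|$ are at most $K\|v'\|_\infty+K\|u\|/\sqrt r\le K\|v'\|_\infty$. Therefore

$$\|v-v^1-v^2\|+\|v_J^1-P'v'\|\le|v_i|+\|v_J-v'\|+K\|v'\|_\infty+K|\zeta|.$$

Since $\|v'\|_\infty\le\|v\|_\infty+\|v_J-v'\|$, the lemma follows. ∎

## 4. The rate of convergence

Subtracting $\hat A^T\lambda^*$ from $\hat c$ changes neither the iterates nor the objective gaps. By (P1) it changes $M$ by at most $Kn^2$. Our argument is uniform over $n^3/2\le M\le2n^{\log n}$, so we may assume $c=s^*$.

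Run (1.2) without the stopping test. Let $s^k$ denote the first $n$ coordinates of $\hat s^k$, and put

$$t_k=1+\sum_{l<k}h_l,\qquad\mu_k=1/t_k,\qquad\Delta^k=h_kx^ks^k,\qquad\delta_k=\theta_k-\theta_{k+1}.$$

Thus $x^{k+1}=x^k(e-\Delta^k)$.

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, with probability $1-O(1/\log n)$, we have $t_k\ge n^3$ for some $k\le K/\gamma$. Up to and including the first such $k$, we have $t_k\le2n^3$, $x^k\asymp\bar x(\mu_k)$, and*

$$1+\frac{M(t_k-1)}{Kn}\le\frac1{\theta_k}\le4Mt_k,\qquad\frac{t_k}{\theta_k}\ge\exp(\gamma k/K). \tag{4.1}$$

**Proof.** *One step.* Suppose $x^k\asymp\bar x(\mu_k)$ and $\theta_k\le\mu_k$, and omit the index $k$. The vectors

$$v=xc/\mu,\qquad w=\mu(e-x^*)/x \tag{4.2}$$

have entries bounded by $K$. By (2.2), at least half the indices in $N$ have $z_j\ge1/K$, so $c^Tx\asymp n\mu$.

The vector $u=D\hat s$ is an orthogonal projection of $D\hat c\ge0$. Hence $\|u\|^2\le(\hat c^T\hat x)\max_ju_j$. As in Barnes's proof of his rate theorem,

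$$\hat c^T\hat x=u^T\big(e-(x^*,0)/\hat x\big)\le K\sqrt n\,\|u\|.$$

It follows that $\max_ju_j\ge\mu/K$. Thus the step is defined and

$$h\mu\le K\gamma. \tag{4.3}$$

Let $P_k$ project onto the null space of $A\operatorname{diag}(x^k)$, and let $Q_k=I-P_k$. We have

$$\Delta/x-hc\in\operatorname{range}A^T,\qquad A(x\Delta)=\delta A(e-x^*). \tag{4.4}$$

These relations determine $\Delta$. Substituting the result in $\delta/(h\theta^2)=\hat s_{n+1}=M+(e-x^*)^T(c-s)$, we obtain

$$\Delta=h\mu P_kv+\frac\delta\mu Q_kw,\qquad\delta\Big(\frac1{\theta^2}+\frac{\|Q_kw\|^2}{\mu^2}\Big)=h(M+w^TQ_kv). \tag{4.5}$$

The last expression lies between $hM/2$ and $2hM$. So $\delta>0$, and the step rule gives $\delta\le\gamma\theta$. Therefore

$$\frac{Mh}{Kn}\le\frac1{\theta_{k+1}}-\frac1{\theta_k}\le4Mh. \tag{4.6}$$

This propagates the first pair of inequalities in (4.1), and with it the condition $\theta_k\le\mu_k$.

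*Copies of a vector.* Consider the grid of pairs $\pi=(\theta,t)$ of multiples of $n^{-20}$ with $1\le t\le2n^3$ and $0\le\theta\le1/t$. It has at most $n^{44}$ points. Impose the conclusions of Sections 2 and 3 at all of them, with $\mu=1/t$, and write $x[\pi]$ for the central point. Let $\pi_k$ be $(\theta_k,t_k)$ rounded down. Call $\pi$ *early* if $r\ge r_*$.

At early points we attach to a vector $u\in\mathbb R^n$ one *copy* $u^{(i)}$ for each $i$, indexed by the coordinates other than $i$. The copies of $x[\pi]$ are the central points with one column deleted. The copies of $e,c,x^*$ are their restrictions. Coordinatewise operations act on each copy. The projections $P,Q$ at $x[\pi]$ act on the $i$-th copy through the corresponding $P',Q'$. Define

$$|u|=\|u\|_\infty+\max_i\|u_{-i}-u^{(i)}\|,\qquad[u]=|u|+L\|u\|_\mu,$$

where $u_{-i}$ omits coordinate $i$, and

$$\bar k=\lceil\gamma^{-6/5}\rceil,\qquad L=\bar k^{1/2}\log n.$$

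Directly from the definitions,

$$|uu'|\le|u|\,|u'|,\qquad[uu']\le[u]\,|u'|,\qquad[u]\le KL|u|.$$

In particular, $|1/(e+u)|\le2$ if $|u|\le1/2$. When every copy of $u$ satisfies (3.4), Lemmas 3.3 and 2.3(a) give

$$[Pu]+[Qu]\le K[u]. \tag{4.7}$$

The step lengths depend on all the columns, so (3.4) needs justification. Every $i$-th copy below is computed by a fixed recipe from $z$, the columns other than $a_i$, and a sequence of at most $\bar k+2$ grid points. The recipe uses $O(n\bar k)$ projections. Apply it to every such sequence, replacing undefined quantities by zero. This produces $n^{O(\bar k)}$ instances of (3.4). By (P1), each fails with probability at most $2\exp(-\kappa\bar k\log^2n)$. Thus w.o.p. all hold, including those for the sequence that the algorithm generates.

Let $v[\pi],w[\pi]$ be given by (4.2) at $x[\pi]$. Lemma 3.2 gives $|v[\pi]|,|w[\pi]|\le K$. There are only polynomially many of these vectors, so Lemma 3.3 applies to them with $\log n$ in place of $L$. Also, $\bar x(\mu)$ increases with $\mu$. We conclude that

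$$|Pv[\pi]|+|Qw[\pi]|\le K,\qquad\big|x[\pi_k]/x[\pi_l]\big|\le K\quad(l\le k). \tag{4.8}$$

Once $\pi_k$ ceases to be early, it never becomes early again. From then on we discard the copies and let both $|u|$ and $[u]$ mean $\|u\|_\infty$. Inequalities (4.7) and (4.8) remain true by Lemmas 2.3(b) and 3.2.

*The position.* We prove by induction, for $k\le\bar k$ and while $t_k<n^3$, that

$$x^k=x[\pi_k](e+y^k),\qquad|y^k|\le1/2,\qquad|\Delta^k|\le K_1\gamma, \tag{4.9}$$

where $K_1$ is a fixed power of $\log n$. Assume this for all smaller indices. Summing the changes in $1/x^l$ gives

$$\frac1{x^k}-E^k-e-(t_k-1)c\in\operatorname{range}A^T,\qquad E^k=\sum_{l<k}\frac{(\Delta^l)^2}{(e-\Delta^l)x^l}. \tag{4.10}$$

Together with $Ax^k=A(x^*+\theta_k(e-x^*))$, this is the optimality condition of a strictly convex problem. It determines the positive vector $x^k$ uniquely.

Write $\pi_k=(\theta,t)$, $x=x[\pi_k]$ and $f=xE^k$. By (4.8) and (4.9),

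$$[f]\le KL\bar k\gamma^2\le K\gamma^{1/5}.$$

The central point satisfies $1/x-e-(t-1)c\in\operatorname{range}A^T$. Subtracting, we see that $x(e+y)$ satisfies the conditions determining $x^k$ exactly when

$$y=P\Big(\frac{y^2}{e+y}-f\Big)+d,\qquad d=(\theta_k-\theta)\,Q\frac{e-x^*}x-(t_k-t)P(xc). \tag{4.11}$$

Here $\|d\|\le n^{-16}$. Give $d$ zero copies, so that $[d]\le n^{-14}$. Iterate (4.11) from $y_0=0$. By (4.7),

$$[y_{j+1}]\le K([y_j]^2+[f])+[d]\qquad(j<n).$$

If the exponent in Theorem 1.1 is large enough, it follows that $[y_j]\le K\gamma^{1/5}$ for $j\le n$.

On the cube $\|y\|_\infty\le1/10$, the map in (4.11) has Euclidean Lipschitz constant at most $1/2$. Its iterates therefore converge to a solution within $2^{1-n}\sqrt n$ of $y_n$. By uniqueness this solution is $y^k$. Give it the copies of $y_n$. Then

$$[y^k]\le K\gamma^{1/5}\le1/2. \tag{4.12}$$

In particular $x^k\asymp\bar x(\mu_k)$, so (4.3)–(4.6) apply and $t_{k+1}\le2t_k$. This part of the argument also applies at the first index with $t_k\ge n^3$.

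*The direction.* With $y=y^k$, equations (4.4) become $\Delta^k=\Delta_0+\mathcal T\Delta^k$, where

$$\Delta_0=(h_k/t)\,Pv[\pi_k]+\delta_kt\,Qw[\pi_k],\qquad\mathcal Tu=P\Big(\frac{yu}{e+y}\Big)-Q(yu).$$

In the copies of $\Delta_0$, replace $h_k$ and $\delta_k$ by the corresponding differences between $\pi_k$ and $\pi_{k+1}$. By (4.8),

$$|\Delta_0|\le K(h_k/t+\delta_kt)+n^{-14}.$$

By (4.7) and (4.12), $|\mathcal Tu|\le K[y]\,|u|\le|u|/2$ for each of the first $n$ terms $u$ of the series $\sum_j\mathcal T^j\Delta_0$. The Euclidean norm of $\mathcal T$ is also at most $1/2$. The series thus converges to $\Delta^k$ with an exponentially small tail, to which we give zero copies. Since $t\le1/\theta_k$,

$$|\Delta^k|\le K(h_k\mu_k+\delta_k/\theta_k)+n^{-13}. \tag{4.13}$$

By (4.3), this is at most $K\gamma$. The constants in (4.3) and (4.13) depend on the induction hypothesis only through bounds equal to $1/2$. We may therefore choose $K_1$ first and the upper bound on $\gamma$ afterwards. This closes the induction.

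*The count.* The step rule says that $\gamma=\max(\max_j\Delta_j^k,\ \delta_k/\theta_k)$. By (4.13), $h_k\mu_k+\delta_k/\theta_k\ge\gamma/K$. Each step therefore increases $\log(t_k/\theta_k)$ by at least $\gamma/K$, which completes (4.1). Since $t_k/\theta_k\le16Mn^6$, the value $n^3$ is reached within $K/\gamma<\bar k$ steps. ∎

## 5. The stopping criterion

We now prove Theorem 1.1. Consider any iterate covered by Theorem 4.1, and put $\mu=\mu_k$. We claim that

$$|B_k\setminus B|\le Kr=Kn\sqrt{\mu_k}. \tag{5.1}$$

This is trivial if $t_k<2$. Otherwise (4.1) gives $\theta_k\le Kn\mu/M$, and (4.5) gives

$$\frac{x^k(s^k-s^*)}\mu=(P_k-I_N)v+\frac{\delta_k}{h_k\mu^2}Q_kw,\qquad\frac{\delta_k}{h_k}\le2M\theta_k^2.$$

The first term has norm at most $K\sqrt r$. This follows from Lemma 2.3 at the grid point $\pi_k$, using (a) when $r\ge\log^5n$ and (b) otherwise. The second has norm at most $Kn^{5/2}/M\le K\sqrt r$. Since $x^k\asymp\bar x$,

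$$\sum_j\Big(\frac{s_j^k-s_j^*}{\bar s_j}\Big)^2\le Kr. \tag{5.2}$$

Call $j$ *good* if $z_j>\nu$ and $|s_j^k-s_j^*|\le\bar s_j/4$. By (2.2) and (5.2), at most $Kr$ indices are not good. A good index in $B$ has $|s_j^k|\le\nu/4$, whereas a good index in $N$ has $s_j^k>\nu/2$. Hence $B_k$ either contains every good index of $B$ or contains no good index of $N$. As $|B_k|=|B|$, either alternative proves (5.1).

The objective gap is at least $c^Tx^k\ge n\mu_k/K$, so (5.1) implies (1.3). When $t_k\ge n^3$, the right side of (5.1) is less than 1. Then $B_k=B$ and the stopping test succeeds. An earlier success must also return $B$, because the optimal basis is unique. Theorem 4.1 supplies the iteration bound. ∎

## 6. Acknowledgments

Affine scaling is due to Dikin [5] and was rediscovered by Barnes [3] and by Vanderbei, Meketon and Freedman [16]. We took the starting point and the basis test from [3], and the form of the step from [16]. Tsuchiya and Muramatsu [15] proved convergence for step fractions up to $2/3$ without nondegeneracy assumptions. Megiddo and Shub [9] showed that the continuous trajectories can pass near every vertex of a Klee–Minty cube.

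The closest probabilistic results concern other algorithms. For Gaussian models, Ye [19] obtained $O(\sqrt n\log n)$ interior-point iterations with high probability. Anstreicher, Ji, Potra and Ye [2] obtained $O(n\log n)$ expected iterations from an infeasible start, on a version of Todd's model that permits degeneracy. Mizuno, Todd and Ye [10] gave heuristic reasons to expect a logarithmic dependence on $n$. For sub-Gaussian matrices, Xiong [18] proved that a restarted first-order method identifies the basis in $\tilde O(n^{2.5}m^{0.5}/\delta)$ iterations with probability $1-\delta$. Those iterations are much cheaper than ours, and that result needs no lower bound on $\Pr(z_j\le u)$.

Several ideas in the proof are borrowed. Relation (4.10) is a discrete form of the description of affine scaling trajectories in [1] and [4]. Deleting one data vector to study a random convex program follows El Karoui et al. [6], and doing so along the iterates of an algorithm follows Ma et al. [8]. The trace argument for (2.4) is the negative second moment identity of Tao and Vu [12].
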